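\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\pagestyle{plain}

\title{Private Structured-Subset Retrieval with\\ Independent and Random Demand Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Structured-Subset Retrieval (PSSR), a user retrieves one of $E$ known $D$-subsets of $K$ messages from $N$ replicated, non-colluding servers, without revealing which one. We ask what the capacity is when the candidate sets overlap only by chance. If they are exactly independent, each containing a fraction $\gamma$ of the messages, we show that the capacity is $(1+r+\dots+r^{E-1})^{-1}$ with $r=(1-\gamma)/N$. More generally, a linear scheme built from simplicial boundary maps meets the known converse bound, over every finite field, for all families with shifted overlaps. We then draw the candidate sets uniformly at random, with $N$, $\gamma$, and the field fixed, $K\to\infty$, and $E\le 2^{\sqrt K}$. With high probability, the gap between the converse bound and the capacity changes order at $E_0=\log_2K/H_2(\gamma)$: it is polynomially small in $K$ if $E\le(1-\eta)E_0$, and at least $\exp(-(\ln K)^{2/3})$ if $E\ge(1+\eta)E_0$, for any fixed $\eta\in(0,1)$. If $E\ge 2K$, linear schemes fall short of the bound by a positive constant, whatever their subpacketization level. The last result is proved by playing a random demand family against its transpose.
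\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR), a user obtains a message from a database held by several servers while hiding its index from each of them. The capacity, that is, the supremum of the ratio of desired to downloaded information, was found by Sun and Jafar~\cite{SJ2017}. In Multi-message PIR (MPIR)~\cite{BU2018}, the user may want any $D$ of the $K$ messages.

Issa and Heidarzadeh~\cite{IH2026} recently introduced Private Structured-Subset Retrieval (PSSR), where the demand belongs to a public family of $E$ subsets of size $D$. They gave a rate upper bound $R^*$, following the converse of Chen, Wang, and Jafar for dependent messages~\cite{CWJ2018}, and an optimization framework for constructing schemes. The bound is known to be attained for disjoint demands~\cite{SJ2017}, for two demands~\cite{SJ2019}, for the full family when $D\ge K/2$ or $D\mid K$~\cite{BU2018}, and for contiguous blocks~\cite{IH2026b}. In each of these cases, once irrelevant messages are removed, the capacity equals the MPIR converse bound for the same $N$, $K$, and $D$. The bound is also asymptotically tight, with limit $1-1/N$, when there are many demands whose overlaps are negligible~\cite{CWJ2018}.

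A motivating example in~\cite{IH2026} is a medical database in which each candidate demand consists of the patients with a given condition. Such a family is not designed. In the simplest model the conditions occur independently, so the demands have large overlaps that arise only by chance. This leads to the question studied here: \emph{what is the capacity of a demand family whose overlaps are accidental, and does $R^*$ describe it?}

We first show that such overlaps can be exploited in full. For $E$ exactly independent conditions of prevalence $\gamma$, the capacity is given by the classical PIR formula for $E$ messages, with $N$ replaced by $N/(1-\gamma)$. This follows from an exact result for all \emph{shifted} families, a class that also covers unequal prevalences and all permutation-symmetric overlap patterns. The scheme keeps the query structure of~\cite{SJ2017} and replaces each sum by the boundary of a simplicial chain. Related dependencies among subset-indexed symbols are used in private computation~\cite{SJ2019} and coded caching~\cite{YMA2018}, and symmetric overlap patterns have been studied in caching~\cite{WTJC2023}.

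In a finite random database, independence can hold empirically only while the typical combinations of conditions are all populated. This happens up to about $\log_2K/H_2(\gamma)$ conditions. The bound $R^*$ does not register this point, but we show that the capacity does. Below it, $R^*$ is attained up to a polynomially small error. Above it, no scheme comes polynomially close. Finally, for $2K\le E\le2^{\sqrt K}$, we show that linear schemes stay a constant below $R^*$ on almost all families. These converses use two tools of Razborov from circuit complexity, submodular measures~\cite{R1992} and the rank method~\cite{R1990}.

\section{Problem Setup}

We write $[i:j]=\{i,\dots,j\}$ and $\overline S=[1:K]\setminus S$. Entropies are in $q$-ary units, except that $H_2$ denotes the binary entropy function in bits.

Each of $N\ge2$ servers stores the messages $\mathbf X_1,\dots,\mathbf X_K$, which are independent and uniform on $\mathbb F_q^L$. The integer $L$ is the \emph{subpacketization level}. The user wants $\mathbf X_W=(\mathbf X_i)_{i\in W}$ for some $W$ in a public family $W_1,\dots,W_E\subseteq[1:K]$. The user sends queries $\mathbf Q_1,\dots,\mathbf Q_N$ that are jointly independent of the messages, and server $n$ returns an answer $\mathbf A_n$ that is a function of $\mathbf Q_n$ and the messages. \emph{Correctness} requires that the queries and answers determine $\mathbf X_W$. \emph{Privacy} requires that the distribution of each $\mathbf Q_n$ be the same for all candidate demands. A scheme is \emph{linear} if every answer is an $\mathbb F_q$-linear function of the messages, with a coefficient matrix determined by the query. It is \emph{balanced} if the query length and the answer length are the same for all servers.

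The \emph{cost} of a scheme is $\frac1L\sum_nH(\mathbf A_n\mid\mathbf Q_n)$. Let $\Delta$ and $\Delta_\lin$ be the infima of the cost over all schemes and over all linear schemes, with $L$ unrestricted. These definitions allow demands of unequal sizes and messages that lie in no demand. The converse of~\cite{CWJ2018,IH2026} states that
\begin{equation}\label{eq:perm}
\Delta\ \ge\ \Delta^*\coloneqq\max_\pi\sum_{j=1}^E\frac1{N^{j-1}}\Big|W_{\pi(j)}\setminus\bigcup_{k<j}W_{\pi(k)}\Big|,
\end{equation}
where $\pi$ ranges over the permutations of $[1:E]$. When all demands have size $D$, the capacity, the linear capacity, and the rate bound of~\cite{IH2026} are
\[
C=D/\Delta,\qquad C_\lin=D/\Delta_\lin,\qquad R^*=D/\Delta^*,
\]
and $C_\lin\le C\le R^*$.

The \emph{type} of message $i$ is the set $\{j:i\in W_j\}$. For $T\subseteq[1:E]$, let $n_T$ be the number of messages of type $T$. We call the family \emph{shifted} if
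\[
n_{(T\setminus\{j\})\cup\{j'\}}\ge n_T\qquad\text{whenever } j\in T,\ j'\notin T,\ j'<j,
\]
and \emph{symmetric} if $n_T$ depends only on $|T|$. A symmetric family is shifted, and its demands have equal sizes.

In the \emph{random family} of density $\gamma\in(0,1)$, the sets $W_1,\dots,W_E$ are independent and uniform among the subsets of size $D=\lfloor\gamma K\rfloor$. In asymptotic statements, $N$, $q$, and $\gamma$ are fixed, $K\to\infty$, and $E$ may depend on $K$. An event holds \emph{with high probability} (w.h.p.) if its probability over the choice of the family tends to one. Correctness and privacy are always exact.

\section{Main Results}

This section states our exact result and then our results for random families. Throughout, let
\[
r\coloneqq\frac{1-\gamma}{N},\qquad E_0\coloneqq\frac{\log_2K}{H_2(\gamma)}.
\]

\begin{theorem}\label{thm:shifted}
For every $N\ge2$, every $q$, and every shifted family,
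\begin{equation}\label{eq:shifted}
\Delta=\Delta_\lin=\Delta^*=\sum_{j=1}^E\frac1{N^{j-1}}\Big|W_j\setminus\bigcup_{k<j}W_k\Big|.
\end{equation}
This cost is attained by a balanced linear scheme with coefficients in $\{0,\pm1\}$ and $L=N^E$. In particular, $C=R^*$ for every symmetric family. If $n_T=K\gamma^{|T|}(1-\gamma)^{E-|T|}$ for all $T$, then
\[
C=\big(1+r+\dots+r^{E-1}\big)^{-1}.
\]
\end{theorem}

The converse part is~\eqref{eq:perm}. The scheme is given in Section~\ref{sec:ach}.

\begin{theorem}\label{thm:threshold}
Fix $\eta\in(0,1)$, and consider the random family of density $\gamma$ with $2\le E\le2^{\sqrt K}$. There is a constant $c=c(\gamma,\eta)>0$ such that, w.h.p.,
\begin{equation}\label{eq:Rstar}
R^*=\frac{1-r}{1-r^E}+O(K^{-1/5}),
\end{equation}
and the following hold.
\begin{itemize}
\item[(i)] If $E\le(1-\eta)E_0$, then $R^*-K^{-c}\le C_\lin\le C\le R^*$.
\item[(ii)] If $E\ge(1+\eta)E_0$, then $C\le R^*-\exp\big(-(\ln K)^{2/3}\big)$.
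\end{itemize}
\end{theorem}

For (i), we approximate the family by a symmetric one. For (ii), we attach to a near-optimal scheme a submodular function that is small on complements of demands and large on demands. Above the threshold, one demand can almost be built from the complements of the others by unions and intersections, and this limits how far apart the two values can be.

\begin{theorem}\label{thm:linear}
There is a constant $c'=c'(N,\gamma)>0$ such that, for the random family of density $\gamma$ with $2K\le E\le2^{\sqrt K}$, w.h.p.,
\[
C_\lin\le R^*-c'.
\]
\end{theorem}

Since $L$ is unrestricted, there are too many linear schemes for a union bound. We show instead that a near-optimal linear scheme for the transposed family obstructs a near-optimal linear scheme for the original one. The two families have the same distribution and their costs are concentrated, so neither has such a scheme.

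\begin{remark}
Suppose that the conditions are exactly independent with prevalences $\gamma_1\ge\dots\ge\gamma_E$, so that $n_T=K\prod_{j\in T}\gamma_j\prod_{j\notin T}(1-\gamma_j)$. This family is shifted, and Theorem~\ref{thm:shifted} gives
\[
\Delta=K\sum_{j=1}^E\gamma_j\prod_{k<j}\frac{1-\gamma_k}{N}.
\]
Demands of unequal sizes were proposed as a future direction in~\cite{IH2026}. For disjoint demands, \eqref{eq:shifted} is the download cost of semantic PIR~\cite{VBU2022}.
\end{remark}

\begin{remark}
Let $N=2$ and $D=K/2$. The full family and the contiguous-block family both have capacity $2/3$~\cite{BU2018,IH2026b}. A random family with $E\to\infty$ and $E\le(1-\eta)\log_2K$ has capacity tending to $3/4$. For these parameters, the accuracy of $R^*$ for linear schemes is not monotone in $E$. The bound is asymptotically attained for few random demands, missed by a constant in the range of Theorem~\ref{thm:linear}, and attained again for the full family.
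\end{remark}

\begin{remark}
The gap in Theorem~\ref{thm:threshold}(ii) eventually exceeds every fixed negative power of $K$, but it tends to zero. Thus $E_0$ is the threshold for a polynomially small gap. We do not claim that it is the threshold for a vanishing gap.
\end{remark}

\begin{remark}
In characteristic two, our scheme is a balanced $\{0,1\}$-linear scheme in the sense of~\cite{IH2026}. In general it lies outside the subclass optimized there, because a subpacket may occur in several symbols from the same server.
\end{remark}

\section{Converse Proofs}

In this section we prove~\eqref{eq:Rstar}, Theorem~\ref{thm:threshold}(ii), and Theorem~\ref{thm:linear}. Define
\[
\kappa\coloneqq\frac{\gamma}{1-r}<1,\qquad \delta\coloneqq\frac{\gamma(1-\kappa)}2>0,
\]
and note that $N(\kappa-\gamma)=(1-\gamma)\kappa$. We use McDiarmid's inequality~\cite{M1989}: if a function of $K$ independent variables changes by at most $a$ when one variable changes, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(a^2K))$.

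\subsection{Reduction to Independent Memberships}\label{sec:bern}

In a \emph{Bernoulli family} with parameter $p$, each message lies in each demand independently with probability $p$. Let $p_\pm=\gamma\pm K^{-1/5}$. For each $j$, give the messages independent uniform labels in $[0,1]$. Let $W_j$ consist of the $D$ messages with the smallest labels, and let $W_j^\pm$ consist of those with labels at most $p_\pm$. Then $W_j^-\subseteq W_j\subseteq W_j^+$ for all $j$, except with probability $E\exp(-\Omega(K^{3/5}))=o(1)$.

The costs $\Delta$ and $\Delta_\lin$ cannot decrease when demands are enlarged or added. The same holds for $\Delta^*$, because a message contributes $N^{-(j-1)}$ to the sum in~\eqref{eq:perm}, where $W_{\pi(j)}$ is the first set containing it. It therefore suffices to prove lower bounds on costs for $p=p_-$ and upper bounds for $p=p_+$. From now on, $p\in\{p_-,p_+\}$.

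To prove~\eqref{eq:Rstar}, truncate the sum in~\eqref{eq:perm} after $k=\min\{E,\lceil\log_2K\rceil\}$ terms. This changes it by at most one. For each of the at most $E^k$ choices of $\pi(1),\dots,\pi(k)$, the truncated sum is a sum of $K$ independent variables in $[0,1]$, with mean
\[
Kp\sum_{l=0}^{k-1}\Big(\frac{1-p}N\Big)^l=\kappa(1-r^E)K+O(K^{4/5}).
\]
Since $E^k\exp(-2K^{3/5})\to0$, a union bound gives, w.h.p.,
\begin{equation}\label{eq:Dstar}
\Delta^*=\kappa(1-r^E)K+O(K^{4/5}),
\end{equation}
which implies~\eqref{eq:Rstar}. In particular, $R^*\ge\gamma/\kappa-O(K^{-1/5})$.

\subsection{The Submodular Function of a Scheme}

Given a scheme, define
\[
h(S)\coloneqq\frac1L\sum_{n=1}^NH(\mathbf A_n\mid\mathbf Q_n,\mathbf X_{\overline S}),\qquad S\subseteq[1:K].
\]
By privacy, $h$ does not depend on the demand. The cost of the scheme is $h([1:K])$. Inequality~\eqref{eq:rec} below is the step that is iterated in~\cite{CWJ2018,IH2026} to obtain~\eqref{eq:perm}.

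\begin{lemma}\label{lem:h}
The function $h$ is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(\{i\})\le N$. For every $S$ and every candidate demand $W$,
\begin{equation}\label{eq:rec}
h(S)\ge|S\cap W|+\frac1Nh(S\setminus W).
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity holds because conditioning does not increase entropy. Since $\mathbf A_n$ is a function of $\mathbf Q_n$ and the messages,
\begin{align*}
H(\mathbf A_n\mid\mathbf Q_n,\mathbf X_{\overline S})
&=I(\mathbf A_n;\mathbf X_S\mid\mathbf Q_n,\mathbf X_{\overline S})\\
&=L|S|-H(\mathbf X_{[1:K]}\mid\mathbf A_n,\mathbf Q_n)+H(\mathbf X_{\overline S}\mid\mathbf A_n,\mathbf Q_n).
\end{align*}
The first line gives $h(S)\le N|S|$, and the second gives submodularity.

Let $\mathbf Q$ and $\mathbf A$ denote all queries and answers for the demand $W$. As $\mathbf Q$ is independent of the messages, we may replace $\mathbf Q_n$ by $\mathbf Q$ in the definition of $h$. Subadditivity and correctness then give
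\[
Lh(S)\ge H(\mathbf A\mid\mathbf Q,\mathbf X_{\overline S})
=L|S\cap W|+H(\mathbf A\mid\mathbf Q,\mathbf X_{\overline S\cup W}).
\]
The last term is at least $H(\mathbf A_n\mid\mathbf Q,\mathbf X_{\overline S\cup W})$ for each $n$. Averaging over $n$ yields~\eqref{eq:rec}.
\end{proof}

Consider now a Bernoulli family whose demands are named
\begin{equation}\label{eq:family}
V_1,\dots,V_k,\ W_0,W_1,\dots,W_m,\qquad k=\Theta(\log K),\quad m\le K.
\end{equation}
Let $b_i=N^{-(l-1)}$ if $V_l$ is the first of $V_1,\dots,V_k$ that contains $i$, and let $b_i=0$ if none does. Write $b(S)=\sum_{i\in S}b_i$. Iterating~\eqref{eq:rec} along $V_1,\dots,V_k$ gives $h\ge b$. Hence
\[
f\coloneqq h-b
\]
is nonnegative and submodular, with $f(\emptyset)=0$. Adding or removing one element changes each of $h$ and $f$ by at most $N$.

\begin{lemma}\label{lem:f}
There is $\zeta=K^{-\Omega(1)}$ such that the family~\eqref{eq:family} has the following properties w.h.p. For all $j\in[0:m]$,
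\begin{equation}\label{eq:reg}
|b([1:K])-\kappa K|\le\zeta K,\qquad \big||W_j|-\gamma K\big|\le\zeta K,\qquad |b(W_j)-\gamma\kappa K|\le\zeta K.
\end{equation}
Moreover, for every $\epsilon\ge\zeta$, every scheme of cost at most $(\kappa+\epsilon)K$, and all $j\in[0:m]$,
\begin{equation}\label{eq:f}
f([1:K])\le3N\epsilon K,\qquad f(\overline{W_j})\le3N\epsilon K,\qquad f(W_j)\ge\delta K.
\end{equation}
\end{lemma}

\begin{proof}
We have $\EE b_i=\kappa+O(K^{-1/5}+2^{-k})$, and $W_j$ is independent of $b$. Each random quantity in~\eqref{eq:reg} is a sum of $K$ independent variables in $[0,1]$, so~\eqref{eq:reg} follows from McDiarmid's inequality and a union bound.

Given~\eqref{eq:reg}, we have $f([1:K])\le(\epsilon+\zeta)K$. By~\eqref{eq:rec} with $S=[1:K]$,
\[
h(\overline{W_j})\le N(\kappa-\gamma+\epsilon+\zeta)K=\big((1-\gamma)\kappa+N\epsilon+N\zeta\big)K,
\]
whereas $b(\overline{W_j})\ge((1-\gamma)\kappa-2\zeta)K$. Thus $f(\overline{W_j})\le(2N+2)\epsilon K\le3N\epsilon K$. Finally, \eqref{eq:rec} gives $h(W_j)\ge|W_j|$, so $f(W_j)\ge(2\delta-2\zeta)K\ge\delta K$ for large $K$.
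\end{proof}

We also need the following special case of~\cite[Lemma~2.3]{FMV2011}.

\begin{lemma}[Feige, Mirrokni, and Vondr\'ak]\label{lem:fmv}
Let $\phi$ be a nonnegative submodular function on the subsets of a finite set, and let the random set $\mathbf R$ contain each element independently with probability $u$. Then $\EE\phi(\mathbf R)\ge u(1-u)\phi(S)$ for every set $S$.
\end{lemma}

\subsection{Upper Bounding the Capacity Above the Threshold}

For $x\in\{0,1\}^m$, let $|x|$ be its Hamming weight and $x_B$ its restriction to $B\subseteq[1:m]$. We write $y\le x$ for the coordinatewise order.

\begin{lemma}\label{lem:sep}
Let $\mu$ be a nonnegative submodular function on the subsets of $\{0,1\}^m$. Suppose that $\mu\le1$ on the empty set, on the whole cube, and on each set $\{x:x_j=0\}$. Let $w\ge0$ be an integer, and let $\mathcal X,\mathcal Y\subseteq\{0,1\}^m$ satisfy $y\not\le x$ and $|x|-|y|\le w$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Then some set $\mathcal A$ contains $\mathcal X$, is disjoint from $\mathcal Y$, and satisfies
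\[
\mu(\mathcal A)\le8(m+1)^{4+2w\lceil\log_2m\rceil}.
\]
\end{lemma}

Step~2 of the proof is Razborov's argument~\cite{R1992} (see also~\cite{P2017}), with negations simulated on a slice as in~\cite{B1982}. Step~3 is a Karchmer--Wigderson protocol~\cite{KW1990}. A reduction from bands of weights to slices also appears in secret sharing~\cite{LV2018}.

\begin{proof}
Since $\mu$ is nonnegative and submodular, it is subadditive under both unions and intersections.

\emph{Step 1: Thresholds.} For any indices $j_1,\dots,j_s$, with repetitions allowed, and any integer $a$,
\begin{equation}\label{eq:thr}
\mu(\{x:x_{j_1}+\dots+x_{j_s}\le a\})\le\max\{s,1\}.
\end{equation}
To see this, start from the list of the $s$ sets $\{x:x_{j_l}=0\}$, and repeatedly replace two incomparable sets by their union and intersection. This preserves the sum of the indicator functions and does not increase the sum of the $\mu$-values. It strictly increases the sum of the squared sizes, so it ends with a chain. That chain consists of the sets in~\eqref{eq:thr} for $a\in[0:s-1]$. Other values of $a$ give the empty set or the whole cube.

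\emph{Step 2: Slices.} Fix $B\subseteq[1:m]$ and an integer $a$. For a Boolean function $g$ on $\{0,1\}^B$, let
\[
\mathcal A_g\coloneqq\{x:|x_B|<a\}\cup\{x:|x_B|=a,\ g(x_B)=1\},\qquad \phi(g)\coloneqq\mu(\mathcal A_g).
\]
The map $g\mapsto\mathcal A_g$ takes $\vee$ and $\wedge$ to $\cup$ and $\cap$, so $\phi$ is nonnegative and submodular. For $j\in B$,
\[
\mathcal A_{x_j}=\{x:|x_{B\setminus\{j\}}|\le a-1\},\qquad \mathcal A_{\neg x_j}=\{x:|x_B|+x_j\le a\}.
\]
By~\eqref{eq:thr}, $\phi\le m+1$ on these literals, and also on the two constant functions. For any variable $z$,
\[
\phi(g\wedge z)+\phi(g\vee z)\le\phi(g)+\phi(z),\qquad \phi(g\wedge\neg z)\le\phi(g\vee z)+\phi(\neg z),
\]
and therefore $\phi(g\wedge z)+\phi(g\wedge\neg z)\le\phi(g)+2(m+1)$.

A uniformly random function of the first $l$ variables has the form $(g\wedge z)\vee(g'\wedge\neg z)$, where $z$ is the $l$th variable and $g,g'$ are uniformly random functions of the first $l-1$. Each additional variable thus raises the mean of $\phi$ by at most $2(m+1)$. The mean over all functions on $\{0,1\}^B$ is then at most $(2m+1)(m+1)$. Lemma~\ref{lem:fmv}, with ground set $\{0,1\}^B$ and $u=1/2$, gives
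\begin{equation}\label{eq:slice}
\mu(\mathcal A_g)\le8(m+1)^2\qquad\text{for every }g.
\end{equation}

\emph{Step 3: Reduction to slices.} We may assume that $\mathcal X$ and $\mathcal Y$ are nonempty. Let one party hold $x\in\mathcal X$ and another hold $y\in\mathcal Y$. They announce $|x|$ and $|y|$ and set $B=[1:m]$. While $|x_B|>|y_B|$, they find an index $j\in B$ with $x_j=1$ and $y_j=0$, and delete it from $B$. They find $j$ by binary search: both announce their weights on one half of the current search set, and they continue in a half on which $x$ is heavier.

Each deletion lowers $|x_B|-|y_B|$ by one and preserves $y_B\not\le x_B$. Hence there are at most $2+2w\lceil\log_2m\rceil$ announcements, each with at most $m+1$ possible values. The pairs that produce a given complete transcript form a rectangle $\mathcal X'\times\mathcal Y'$. On this rectangle, $B$ and $a=|y_B|$ are fixed, $|x_B|\le a$, and $x_B\ne y_B$. If $g$ is the indicator of $\{x_B:x\in\mathcal X'\}$, then $\mathcal A_g$ contains $\mathcal X'$ and is disjoint from $\mathcal Y'$.

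Move up the protocol tree, taking unions where the holder of $x$ speaks and intersections where the holder of $y$ speaks. At each node, the resulting set separates the two sides of that node's rectangle. Subadditivity and~\eqref{eq:slice} give the stated bound at the root.
\end{proof}

We now prove Theorem~\ref{thm:threshold}(ii). Take a subfamily of the form~\eqref{eq:family} with
\[
k=\lfloor\eta E_0/4\rfloor,\qquad m=\lceil(1+\eta/2)E_0\rceil.
\]
This is possible for large $K$. Let $x^{(i)}\in\{0,1\}^m$ record which of $W_1,\dots,W_m$ contain message $i$. Call a vector \emph{typical} if its weight is within $m^{0.6}$ of $pm$, and set $w=\lfloor2m^{0.6}\rfloor$. Call message $i$ \emph{good} if $x^{(i)}$ is typical and no message $i'\ne i$ has a typical vector $x^{(i')}\le x^{(i)}$.

The vector $x^{(i)}$ is typical with probability $1-o(1)$. At most $(m+1)^w=2^{o(m)}$ typical vectors lie below a given typical vector, and each has probability $2^{-mH_2(\gamma)+o(m)}$. A given message therefore fails to be good with probability at most
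\[
o(1)+K\,2^{-mH_2(\gamma)+o(m)}=o(1).
\]
By Markov's inequality, w.h.p.\ all but at most $\delta K/(2N)$ messages are good. Assume that this event and the conclusions of Lemma~\ref{lem:f} hold.

Let $\epsilon=\exp(-(\ln K)^{0.65})$, which exceeds $\zeta$ for large $K$. Suppose that some scheme has cost at most $(\kappa+\epsilon)K$. By~\eqref{eq:f}, the function
\[
\mu(\mathcal A)\coloneqq\frac{f(\{i:x^{(i)}\in\mathcal A\})}{3N\epsilon K}
\]
satisfies the hypotheses of Lemma~\ref{lem:sep}. Apply that lemma with $\mathcal X$ the vectors of the good messages in $W_0$ and $\mathcal Y$ the vectors of the good messages outside $W_0$. The resulting set $S=\{i:x^{(i)}\in\mathcal A\}$ agrees with $W_0$ on all good messages, so
\[
\frac{\delta K}2\le f(W_0)-N\cdot\frac{\delta K}{2N}\le f(S)\le3N\epsilon K\exp\big(O(m^{0.6}\log^2m)\big).
\]
Since $m=\Theta(\log K)$, the right side is $o(K)$, a contradiction. Hence $\Delta\ge(\kappa+\epsilon)K$ w.h.p., and for large $K$,
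\[
R^*-C\ge\frac\gamma\kappa-\frac{\gamma}{\kappa+\epsilon}-O(K^{-1/5})\ge\exp\big(-(\ln K)^{2/3}\big).
\]

\subsection{Upper Bounding the Linear Capacity}

All vector spaces in this subsection are finite-dimensional over the algebraic closure $\mathbb K$ of $\mathbb F_q$. For subspaces $P_1,P_2,\dots$, write $P_T=\sum_{j\in T}P_j$. For a block matrix $M$, write $M[S',S]$ for the submatrix with block rows in $S'$ and block columns in $S$.

We first extract two objects from a linear scheme.

\begin{lemma}\label{lem:objects}
For every linear scheme for the family~\eqref{eq:family}, there are an integer $\ell\ge1$, a matrix $M$ with $K\times K$ blocks, subspaces $P_1,\dots,P_K$ of dimension at most $(N+1)\ell$, and a real number $\omega$ such that, for all $S,T\subseteq[1:K]$,
\begin{gather}
f(S)-f([1:K])-1\ \le\ \tfrac1\ell\rank M[\overline S,S]\ \le\ f(S)+1,\label{eq:M}\\
\Big|\tfrac1\ell\dim P_T-\big((N+1)|T|+h(\overline T)-\omega\big)\Big|\le1.\label{eq:P}
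\end{gather}
\end{lemma}

\begin{proof}
For a fixed query, the entropy of the answer given $\mathbf X_{\overline S}$ is the rank of the columns of the coefficient matrix that belong to the messages in $S$. There are finitely many possible row spaces, so $h$ is a finite nonnegative combination of rank functions of subspace arrangements. Let $\ell$ be a large multiple of $N^k$. Multiply the coefficients of this combination by $\ell$, round them up, and take the direct sum of the arrangements with these multiplicities. After extending scalars to $\mathbb K$, we obtain subspaces $U_1,\dots,U_K$ with
\[
\ell h(S)\le\dim U_S\le\ell(h(S)+1)\qquad\text{for all }S.
\]

The numbers $\ell b_i$ are integers, and $\dim U_S\ge\sum_{i\in S}\ell b_i$ for all $S$. By Rado's theorem on independent transversals~\cite{O2011}, there are subspaces $U_i^\circ\subseteq U_i$ of dimensions $\ell b_i$ whose sum is direct. Let $\Pi$ be a projection of $U_{[1:K]}$ onto $\bigoplus_iU_i^\circ$. Its kernel has dimension at most $\ell(f([1:K])+1)$. Let the block $M_{i'i}$ represent the $U_{i'}^\circ$-component of the restriction of $\Pi$ to $U_i$. Since $\Pi(U_S)$ contains $\bigoplus_{i\in S}U_i^\circ$,
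\[
\rank M[\overline S,S]=\dim\Pi(U_S)-\ell b(S),
\]
which gives~\eqref{eq:M}.

Next, choose a list of $(N+1)\ell$ vectors spanning each $U_i$, and use all of them as the columns of one matrix. Take a matrix whose row space is the kernel of this matrix, and let $P_i$ be the span of its $i$th group of columns. The rank formula for the dual matroid~\cite{O2011} gives
\[
\dim P_T=(N+1)\ell|T|+\dim U_{\overline T}-\dim U_{[1:K]},
\]
which proves~\eqref{eq:P} with $\omega=\frac1\ell\dim U_{[1:K]}$.
\end{proof}

The next lemma relates objects of these two kinds. It is a form of the rank method of Razborov~\cite{R1990} and G\'al~\cite{G2001}, which was extended to multi-linear secret sharing in~\cite{BBPT2014}.

\begin{lemma}\label{lem:rank}
Let $I_0$ and $I_1$ be disjoint nonempty finite sets, and let $T_i\subseteq[1:K]$ for $i\in I_0\cup I_1$. Let $P_1,\dots,P_K$ be subspaces, and let $a\ge0$ and $s\ge1$ be integers, such that
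\[
\dim P_{T_x}\le a\quad(x\in I_0),\qquad \dim P_{T_y}\ge a+s\quad(y\in I_1).
\]
Let $M$ have block rows indexed by $I_1$ and block columns indexed by $I_0$, and put $M_j=M[\{y:j\in T_y\},\{x:j\notin T_x\}]$. Then
\[
s\rank M\le\sum_{j=1}^K\dim P_j\cdot\rank M_j.
\]
\end{lemma}

\begin{proof}
As $\mathbb K$ is infinite, some linear map to $\mathbb K^{a+s}$ is surjective on every $P_{T_y}$. Replacing the $P_j$ by their images increases no dimension, so we may assume that $P_{T_y}=\mathbb K^{a+s}$ for all $y\in I_1$. Likewise, there is an injective linear map $\iota:\mathbb K^s\to\mathbb K^{a+s}$ whose image meets every $P_{T_x}$, $x\in I_0$, only in zero.

For $y\in I_1$, write $\iota=\sum_j\alpha_{y,j}$, where $\alpha_{y,j}:\mathbb K^s\to P_j$ is linear and is zero for $j\notin T_y$. For $x\in I_0$, choose a left inverse $\beta_x$ of $\iota$ that vanishes on $P_{T_x}$. Its restriction $\beta_{x,j}$ to $P_j$ is zero for $j\in T_x$. Then $\sum_j\beta_{x,j}\alpha_{y,j}=\mathrm{Id}_s$ for all $x$ and $y$. Fixing bases and transposing this identity, we get
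\[
M_{yx}\otimes\mathrm{Id}_s=\sum_j\big(\mathrm{Id}\otimes\alpha_{y,j}^{\mathsf T}\big)\big(M_{yx}\otimes\mathrm{Id}_{\dim P_j}\big)\big(\mathrm{Id}\otimes\beta_{x,j}^{\mathsf T}\big).
\]
The blocks on the left form a matrix of rank $s\rank M$. For fixed $j$, the blocks on the right vanish outside the rows and columns of $M_j$. On those rows and columns, they form the product of $M_j\otimes\mathrm{Id}_{\dim P_j}$ with two block-diagonal matrices. Subadditivity of rank completes the proof.
\end{proof}

We now prove Theorem~\ref{thm:linear}. Let $\mathcal F$ be the Bernoulli family~\eqref{eq:family} with $k=\lceil\ln K\rceil$ and $m=K$. It has at most $2K$ demands for large $K$. Set
\[
\delta'\coloneqq\gamma(1-\gamma)\delta,\qquad \epsilon\coloneqq\frac{\delta\delta'}{24N^2}.
\]

\emph{Concentration.} Changing the type of one message changes $\Delta_\lin$ by at most one, since the user can run a scheme for the old family and always download that message in full. The $K$ types are independent, so w.h.p.
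\begin{equation}\label{eq:conc}
|\Delta_\lin(\mathcal F)-\EE\Delta_\lin(\mathcal F)|\le K^{2/3}.
\end{equation}
We claim that $\EE\Delta_\lin(\mathcal F)>(\kappa+\epsilon/2)K$ for all large $K$. Suppose that this fails for infinitely many $K$, and restrict attention to those $K$.

\emph{The transposed family.} Let $T_i=\{j\in[1:K]:i\in W_j\}$, $I_0=W_0$, and $I_1=\overline{W_0}$. Define a second family $\mathcal F'$ on $[1:K]$, with demands $V_1',\dots,V_k',W_0',\dots,W_K'$, as follows. Put $W_x'=T_x$ for $x\in I_0$, and let all other demands be fresh independent Bernoulli sets with parameter $p$.

The sets $T_1,\dots,T_K$ are independent Bernoulli sets, independent of $W_0$. Hence $\mathcal F'$ has the same distribution as $\mathcal F$. Moreover, given $W_0$ and $\mathcal F'$, the sets $T_y$ for $y\in I_1$ are still Bernoulli sets with parameter $p$.

By~\eqref{eq:conc}, w.h.p.\ both families have linear schemes of cost at most $(\kappa+\epsilon)K$, and both satisfy the conclusions of Lemma~\ref{lem:f}. Choose the scheme for $\mathcal F'$ as a function of $\mathcal F'$ alone, and denote its functions by $h'$, $b'$, and $f'$.

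\emph{The subspaces from $\mathcal F'$.} For $x\in I_0$, the set $T_x$ is a demand of $\mathcal F'$. By~\eqref{eq:reg} and~\eqref{eq:f},
\[
h'(\overline{T_x})\le\big((1-\gamma)\kappa+3N\epsilon+o(1)\big)K.
\]
For $y\in I_1$, Lemma~\ref{lem:fmv} gives
\begin{align*}
\EE\big[h'(\overline{T_y})\,\big|\,W_0,\mathcal F'\big]&\ge(1-p)\,b'([1:K])+p(1-p)f'(W_0')\\
&\ge\big((1-\gamma)\kappa+\delta'-o(1)\big)K.
\end{align*}
By McDiarmid's inequality and a union bound, w.h.p.\ every $h'(\overline{T_y})$ is within $K^{2/3}$ of its conditional mean, and every $|T_i|$ is within $K^{2/3}$ of $pK$. Fix an outcome in which all the events above hold. Let $\ell'$ and $P_1,\dots,P_K$ be given by Lemma~\ref{lem:objects} for the scheme of $\mathcal F'$. By~\eqref{eq:P},
\[
s\coloneqq\min_{y\in I_1}\dim P_{T_y}-\max_{x\in I_0}\dim P_{T_x}\ge\ell'\big(\delta'-3N\epsilon-o(1)\big)K>0.
\]

\emph{The matrix from $\mathcal F$.} Let $\ell$ and $M$ be given by Lemma~\ref{lem:objects} for the scheme of $\mathcal F$. By~\eqref{eq:M} and~\eqref{eq:f},
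\[
\rank M[I_1,I_0]\ge\ell\big(\delta-3N\epsilon-o(1)\big)K.
\]
For each $j\in[1:K]$, the matrix $M[I_1\cap W_j,\,I_0\setminus W_j]$ is a submatrix of $M[W_j,\overline{W_j}]$, so its rank is at most $\ell(3N\epsilon K+1)$.

\emph{Conclusion.} Apply Lemma~\ref{lem:rank} to $M[I_1,I_0]$ and $P_1,\dots,P_K$, and divide by $\ell\ell'K^2$. This gives
\[
(\delta'-3N\epsilon)(\delta-3N\epsilon)\le3N(N+1)\epsilon+o(1).
\]
Since $3N\epsilon\le\delta'/2\le\delta/2$, the left side is at least $\delta\delta'/4$. The right side is at most $3\delta\delta'/16+o(1)$. This contradiction proves the claim.

By~\eqref{eq:conc} and Section~\ref{sec:bern}, the random family has $\Delta_\lin\ge(\kappa+\epsilon/3)K$ w.h.p. Theorem~\ref{thm:linear} follows with $c'=\gamma/\kappa-\gamma/(\kappa+\epsilon/4)$.

\section{Achievability Proofs}\label{sec:ach}

In this section we prove Theorem~\ref{thm:shifted} and then deduce Theorem~\ref{thm:threshold}(i).

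\subsection{Layers and Boundary Maps}

Fix a shifted family, and discard the messages of empty type. For $t,u\ge1$, form a \emph{layer} by taking the $u$th message of each type in
\[
\mathcal H=\{T\subseteq[1:E]:|T|=t,\ n_T\ge u\}.
\]
The layers partition the messages, and we treat each layer independently. Within a layer, we name each message by its type. Because the family is shifted, replacing an element of $T\in\mathcal H$ by a smaller element outside $T$ gives another member of $\mathcal H$.

Let $(e_T)_{T\subseteq[1:E]}$ be a basis of a vector space over $\mathbb F_q$. The simplicial boundary map is defined by
\[
\partial e_T=\sum_{l=1}^{|T|}(-1)^{l-1}e_{T\setminus\{j_l\}},\qquad T=\{j_1<\dots<j_{|T|}\},
\]
and satisfies $\partial\partial=0$. Write $\mathcal H[S]=\{T\in\mathcal H:T\subseteq S\}$. The following facts are standard for shifted complexes~\cite{BK1988}.

\begin{lemma}\label{lem:boundary}
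(a) For each $j$, the vectors $\partial e_T$ with $j\in T\in\mathcal H$ are linearly independent.

(b) Let $S\ne\emptyset$ and $v=\min S$. A vector in the span of $\{\partial e_T:T\in\mathcal H[S]\}$ is determined by its coordinates at the sets $T\setminus\{v\}$ with $v\in T\in\mathcal H[S]$.
\end{lemma}

\begin{proof}
Among the vectors in (a), only $\partial e_T$ involves $e_{T\setminus\{j\}}$, which proves (a). For (b), let $T\in\mathcal H[S]$ with $v\notin T$. The identity $\partial\partial e_{T\cup\{v\}}=0$ expresses $\partial e_T$ through the boundaries of the sets $(T\setminus\{j\})\cup\{v\}$, $j\in T$. These sets lie in $\mathcal H[S]$, since $v<j$. Hence every vector in the span is a combination of the $\partial e_T$ with $v\in T\in\mathcal H[S]$. The coefficient of $\partial e_T$ in this combination is the coordinate at $T\setminus\{v\}$.
\end{proof}

\subsection{Scheme Description}

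Each message has $L=N^E$ symbols, which the user relabels as subpackets by a private uniformly random permutation, independently across messages. For each $S\subseteq[1:E]$ with $|S|\ge t$, the user requests from every server
\[
\lambda_S\coloneqq N^{t-1}(N-1)^{|S|-t}
\]
\emph{blocks} with label $S$. The blocks are listed in a fixed order. A block specifies one subpacket $z_T$ of each message $T\in\mathcal H[S]$, and its \emph{value} is
\[
\sum_{T\in\mathcal H[S]}z_T\,\partial e_T.
\]
The server returns only the coordinates listed in Lemma~\ref{lem:boundary}(b). These are combinations with coefficients in $\{0,\pm1\}$, and they determine the value. At each server, a message $T$ occurs in $\sum_{S\supseteq T}\lambda_S=N^{E-1}$ blocks.

\subsection{Side--Target Pairings and Subpacket Indexing}

Let the demand be $W_j$, so that the demanded messages in the layer are those with $j\in T$. A block is a \emph{target} if its label contains $j$, and a \emph{side} block otherwise.

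Fix a server and a label $S$ with $j\notin S$. The other servers hold $(N-1)\lambda_S=\lambda_{S\cup\{j\}}$ side blocks with label $S$. Pair them bijectively with the target blocks with label $S\cup\{j\}$ at the fixed server. The only target blocks left unpaired have labels of size $t$, and they contain no undesired message.

Subpackets are assigned as follows.
\begin{itemize}
\item Every occurrence of a demanded message, and every occurrence of a message in a side block, receives a subpacket not yet used at any server.
\item In a paired target block, each undesired message receives the same subpacket as in the corresponding side block.
\end{itemize}
Each message occurs $N\cdot N^{E-1}=L$ times in total. There are thus enough subpackets, and every subpacket of a demanded message is used.

\subsection{Correctness, Privacy, and Cost}

Consider a target block with label $S$. After subtracting the value of its side block, if it has one, the user knows $\sum_{j\in T\in\mathcal H[S]}z_T\,\partial e_T$. By Lemma~\ref{lem:boundary}(a), this determines all demanded subpackets in the block. The scheme is therefore correct.

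A subpacket introduced in a side block occurs in exactly one block at each server, and a demanded subpacket occurs in one block overall. Each server therefore sees, for each message, a list of $N^{E-1}$ distinct symbol positions. Because of the random permutations, these lists are uniform and independent, whatever the value of $j$. The scheme is therefore private.

A block with label $S$ contributes one symbol for each $T\in\mathcal H[S]$ with $\min T=\min S$. The number of symbols returned by each server for the layer is thus
\[
\sum_{T\in\mathcal H}\ \sum_{T\subseteq S\subseteq[\min T:E]}\lambda_S=\sum_{T\in\mathcal H}N^{t-1}N^{E-\min T+1-t}=\sum_{T\in\mathcal H}N^{E-\min T}.
\]
Multiplying by $N/L$ and summing over the layers shows that the cost is at most
\begin{equation}\label{eq:cost}
\sum_{T\ne\emptyset}n_T\,N^{-(\min T-1)}.
\end{equation}
This is the right side of~\eqref{eq:shifted}, which is at most $\Delta^*$. Together with~\eqref{eq:perm}, this proves~\eqref{eq:shifted}. In the exactly independent case, $|W_j\setminus\bigcup_{k<j}W_k|=D(1-\gamma)^{j-1}$, which gives the last statement of Theorem~\ref{thm:shifted}.

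\subsection{Random Families Below the Threshold}

Consider the Bernoulli family with $p=p_+$, and let $\nu_T=\EE n_T=Kp^{|T|}(1-p)^{E-|T|}$. Run the scheme above for the symmetric family that has $\lfloor\nu_T\rfloor$ messages of type $T$. Where the actual family has too few messages of a type, substitute zero messages. Where it has too many, download the surplus in full, regardless of the demand. By~\eqref{eq:cost},
\[
\Delta_\lin\le Kp\sum_{l=0}^{E-1}\Big(\frac{1-p}N\Big)^l+\sum_T\big(n_T-\lfloor\nu_T\rfloor\big)^+.
\]
The first term is $\kappa(1-r^E)K+O(K^{4/5})$.

The mean of $(n_T-\lfloor\nu_T\rfloor)^+$ equals $\nu_T$ if $\nu_T<1$. Otherwise it is at most $\sqrt{\nu_T}+1$, since $n_T$ has variance at most $\nu_T$. In both cases it is at most $2\nu_T^{1-\theta}$ for any $\theta\in(0,1/2]$. The expected surplus is therefore at most
\[
2K^{1-\theta}\big(p^{1-\theta}+(1-p)^{1-\theta}\big)^E.
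\]
As $\theta\to0$, we have $\log_2(\gamma^{1-\theta}+(1-\gamma)^{1-\theta})=\theta H_2(\gamma)+O(\theta^2)$. Fix $\theta$ so small that this quantity is less than $(1+\eta)\theta H_2(\gamma)$. For large $K$, the same upper bound holds with $p$ in place of $\gamma$ inside the logarithm. Since $E\le(1-\eta)E_0$, the expected surplus is at most $2K^{1-\theta\eta^2}$.

By Markov's inequality, the surplus is at most $K^{1-\theta\eta^2/2}$ w.h.p. Section~\ref{sec:bern} and~\eqref{eq:Dstar} now give, for the random family,
\[
R^*-C_\lin\le\frac{\Delta_\lin-\Delta^*}{D}=O\big(K^{-1/5}+K^{-\theta\eta^2/2}\big).
\]
This proves Theorem~\ref{thm:threshold}(i). The subpacketization level $N^E$ is polynomial in $K$ in this range.

\section{An Illustrative Example}

Let $N=2$ and $q=2$. Take $K=6$ messages, denoted in this section by $a,b,c,d,e,f$, with types $12,13,14,23,24,34$, respectively. The family is symmetric, with $E=4$ demands of size $D=3$:
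\[
W_1=\{a,b,c\},\quad W_2=\{a,d,e\},\quad W_3=\{b,d,f\},\quad W_4=\{c,e,f\}.
\]
There is one layer, with $t=2$, and every $\lambda_S$ equals two. We may halve all block counts and use $L=8$. Table~\ref{tab:example} lists the queries for the demand $W_2$.

\begin{table}[h]
\centering
\caption{Queries for the demand $W_2=\{a,d,e\}$}\label{tab:example}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|}
\hline
Label & Server 1 & Server 2\\
\hline
size two & $a_1,\ b_1,\ c_1,\ d_1,\ e_1,\ f_1$ & $a_2,\ b_2,\ c_2,\ d_2,\ e_2,\ f_2$\\
\hline
$123$ & $a_3+d_3,\quad b_2+d_3$ & $a_4+d_4,\quad b_1+d_4$\\
$124$ & $a_5+e_3,\quad c_2+e_3$ & $a_6+e_4,\quad c_1+e_4$\\
$134$ & $b_3+f_3,\quad c_3+f_3$ & $b_4+f_4,\quad c_4+f_4$\\
$234$ & $d_5+f_2,\quad e_5+f_2$ & $d_6+f_1,\quad e_6+f_1$\\
\hline
 & $a_7+d_7+e_7$ & $a_8+d_8+e_8$\\
$1234$ & $b_4+d_7+f_4$ & $b_3+d_8+f_3$\\
 & $c_4+e_7+f_4$ & $c_3+e_8+f_3$\\
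\hline
\end{tabular}
\end{table}

The singletons give the first two subpackets of $a$, $d$, and $e$. They also cancel the interference in the blocks $123$, $124$, and $234$, which yield subpackets $3$ to $6$. The block $134$ from Server~2 cancels the interference in the block $1234$ from Server~1, giving $d_7$, $e_7$, and then $a_7$. Exchanging the servers gives $d_8$, $e_8$, and $a_8$.

The user downloads $34$ symbols and recovers $24$. The rate is $12/17$, which equals $R^*=3/(3+\frac22+\frac14)$. The MPIR capacity for the same $N$, $K$, and $D$ is $2/3$~\cite{BU2018}, so no MPIR scheme reaches this rate.

\section{Open Problems and Future Directions}

For random families with $(1+\eta)E_0\le E<2K$, we do not know whether $R^*-C_\lin$ tends to zero. The transposition argument needs an incidence matrix with at least as many demands as messages.

Theorem~\ref{thm:linear} concerns linear schemes only. For nonlinear schemes in the same range, we have only the smaller gap of Theorem~\ref{thm:threshold}(ii). The constant $c'$ is also small and has not been optimized. It would be interesting to find the limit of $C_\lin$ for polynomially many random demands, if the limit exists.

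Finally, we have not minimized the subpacketization level in Theorem~\ref{thm:shifted}. It also remains open whether the signs can be avoided, so that the same cost is attained by a $\{0,1\}$-linear scheme over every field.

\begin{thebibliography}{99}

\bibitem{SJ2017} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{BU2018} K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

\bibitem{IH2026} M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.

\bibitem{CWJ2018} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' arXiv:1801.05768, 2018.

\bibitem{SJ2019} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

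\bibitem{IH2026b} M.~Issa and A.~Heidarzadeh, ``Private contiguous-block retrieval,'' arXiv:2605.05169, 2026.

\bibitem{YMA2018} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{WTJC2023} K.~Wan, D.~Tuninetti, M.~Ji, and G.~Caire, ``On the fundamental limits of coded caching with correlated files of combinatorial overlaps,'' \emph{IEEE Trans. Inf. Theory}, 2023.

\bibitem{R1992} A.~A. Razborov, ``On submodular complexity measures,'' in \emph{Boolean Function Complexity}. Cambridge Univ. Press, 1992, pp.~76--83.

\bibitem{R1990} A.~A. Razborov, ``Applications of matrix methods to the theory of lower bounds in computational complexity,'' \emph{Combinatorica}, vol.~10, no.~1, 1990.

\bibitem{VBU2022} S.~Vithana, K.~Banawan, and S.~Ulukus, ``Semantic private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.

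\bibitem{M1989} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\bibitem{FMV2011} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM J. Comput.}, vol.~40, no.~4, 2011.

\bibitem{P2017} A.~Potechin, ``A note on amortized branching program complexity,'' in \emph{Proc. Computational Complexity Conference}, 2017, arXiv:1611.06632.

\bibitem{B1982} S.~J. Berkowitz, ``On some relationships between monotone and non-monotone circuit complexity,'' Tech. Rep., Univ. of Toronto, 1982.

\bibitem{KW1990} M.~Karchmer and A.~Wigderson, ``Monotone circuits for connectivity require super-logarithmic depth,'' \emph{SIAM J. Discrete Math.}, vol.~3, no.~2, 1990.

\bibitem{LV2018} T.~Liu and V.~Vaikuntanathan, ``Breaking the circuit-size barrier in secret sharing,'' in \emph{Proc. ACM STOC}, 2018.

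\bibitem{O2011} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford Univ. Press, 2011.

\bibitem{G2001} A.~G\'al, ``A characterization of span program size and improved lower bounds for monotone span programs,'' \emph{Comput. Complexity}, vol.~10, no.~4, 2001.

\bibitem{BBPT2014} A.~Beimel, A.~Ben-Efraim, C.~Padr\'o, and I.~Tyomkin, ``Multi-linear secret-sharing schemes,'' in \emph{Proc. Theory of Cryptography Conference}, 2014.

\bibitem{BK1988} A.~Bj\"orner and G.~Kalai, ``An extended Euler--Poincar\'e theorem,'' \emph{Acta Math.}, vol.~161, 1988.

\end{thebibliography}

\end{document}
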